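# Preference Aware Shapley Value Under Gross Substitutes: Hardness, Dichotomy and Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*— The cooperation preference aware Shapley value averages marginal contributions over orderings of $N$ players. It weights each ordering exponentially, with a sensitivity $\alpha$, by the preferences of the coalitions formed along it. We ask which preferences allow it to be approximated at every sensitivity. The natural candidates are gross substitutes, for which a greedy rule finds a most preferred ordering. We show that they are intractable. For gross substitutes with marginal values in $\{0,1,2,3\}$, estimating a player's share in a weighted voting game within any fixed additive error below $1/2$ is NP-hard once $\alpha N$ exceeds a constant depending on the error. Local Markov chains can also need exponential time. The underlying result is that the number of flags of a flag matroid of length three is NP-hard to approximate within an exponential factor. We then give two algorithms, both by reduction to a recent approximation scheme for the common bases of two matroids. The first handles gross substitutes with marginal values in $\{0,1,2\}$ at $\alpha=\infty$. Unless NP $=$ RP, three is therefore the exact threshold, both for the value at $\alpha=\infty$ and for counting flags. The second handles every matroid rank function at every sensitivity.**

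***Index Terms*— Shapley value, cooperation preferences, gross substitutes, flag matroids, approximate counting.**

## I. Introduction

The Shapley value [1] pays each player its expected marginal contribution when the players arrive in a uniformly random order. Internet service providers (ISPs) and crowd workers, however, find some coalitions more attractive than others. Xie and Lui [2] modeled this by giving each coalition an aggregate preference and favoring the orderings that pass through preferred coalitions. A sensitivity $\alpha$ controls the strength of this bias.

*Example 1 (Assignment Preferences): There are two tasks, $a$ of value 2 and $b$ of value 1. Worker 1 can do either task, worker 2 only $a$, and worker 3 only $b$. The preference of a coalition is the largest total value of tasks that it can staff, with one task per worker. The most preferred orderings are $(1,2,3)$, $(1,3,2)$, $(2,1,3)$ and $(2,3,1)$. Suppose a reward of 12 is earned only when all three workers participate. As $\alpha$ grows from $0$ to $\infty$, the shares move from $(4,4,4)$ to $(3,3,6)$.*

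The central goal of [2] is to combine expressive preferences with efficient computation. Its polynomial guarantees for this model need a very small $\alpha$. For general $\alpha$, it runs a random walk that swaps two players, and the guarantee depends on a spectral gap that is left unevaluated.

Gross substitutes [3] are the natural class in which to seek a guarantee for all $\alpha$. They include assignment preferences and matroid rank functions. A greedy rule finds a most preferred ordering [4], [5]. Coalitions of any one size can be sampled with exponential weights at every $\alpha$ [6], [7]. The most preferred orderings are described by a *flag matroid* [8], the analogue of a matroid for nested sets. This leads to three questions: *(1) Do gross substitutes make the value tractable? (2) Does approximate counting extend from matroids to flag matroids? (3) Is any rich class of preferences tractable at every sensitivity?*

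Say that a preference has *height at most $L$* if its marginal values lie in $\{0,\dots,L\}$. Our contributions are as follows.

- We prove that the value is NP-hard to approximate for gross substitutes of height three, for all $\alpha$ from a sufficiently large constant times $1/N$ up to $\infty$ (Theorem 2). The hard instances are assignment preferences. The difficulty comes from the number of most preferred orderings, each of which is easy to find.
- We prove that counting the flags of a flag matroid of length three is NP-hard to approximate within a factor $2^{cN}$ (Theorem 1). Without any complexity assumption, the swap walk can have an exponentially small spectral gap, and a flag matroid polytope can have exponentially small edge expansion (Theorem 3).
- Using the approximation scheme of [9] for common bases of two matroids, we show that three is the exact threshold at $\alpha=\infty$, unless NP $=$ RP (Theorem 4 and Corollary 1).
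- Using the same scheme, we give a polynomial-time algorithm for every matroid rank function at every $\alpha\in[0,\infty]$ (Theorem 5).

Section II presents the model. Section III presents the hardness results and Section IV the algorithms. Section V gives applications, Section VI discusses related work, and Section VII concludes. All proofs are in the Appendix.

## II. The Model & Problem Formulation

We first recall the value. We then define the preferences under study and state the problem.

### A. The Preference Aware Shapley Value

Let $\mathcal N=\{1,\dots,N\}$ be the players and $V:2^{\mathcal N}\to\mathbb R$ the payoff function. For an ordering $\boldsymbol\sigma$, let $\boldsymbol\sigma[k]$ be the set of its first $k$ players and $\mathcal S_n^{\boldsymbol\sigma}$ the set of players before $n$. Put $\Delta(\boldsymbol\sigma,n)=V(\mathcal S_n^{\boldsymbol\sigma}\cup\{n\})-V(\mathcal S_n^{\boldsymbol\sigma})$.

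An *aggregate preference* is a function $\Gamma:2^{\mathcal N}\to\mathbb R_{\ge0}$ with $\Gamma(\emptyset)=0$. Following [2, Eqs. (8)–(10)], define

$$\Upsilon(\boldsymbol\sigma)=\sum_{k=1}^N\Gamma(\boldsymbol\sigma[k]),\qquad \mu_\alpha(\boldsymbol\sigma)\propto e^{\alpha\Upsilon(\boldsymbol\sigma)},\qquad \phi_n^\alpha(V)=\mathbb E_{\boldsymbol\sigma\sim\mu_\alpha}[\Delta(\boldsymbol\sigma,n)].$$

The limit $\mu_\infty$ is uniform on the maximizers of $\Upsilon$. In [2], $\Gamma$ is computed from a preference graph, but its form is left free and the algorithms only evaluate it. We work with the set function $\Gamma$ directly.

### B. Gross Substitutes and Flag Matroids

Given prices on the players, call a coalition $\mathcal C$ *demanded* if it maximizes $\Gamma(\mathcal C)$ minus the total price of $\mathcal C$. The function $\Gamma$ is *gross substitutes* if, whenever some prices rise, the members of a demanded coalition whose prices are unchanged all belong to some coalition demanded at the new prices [3]. We use three standard properties [4], [5], [10].

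- **(G1)** $\Gamma$ is submodular.
- **(G2)** Start from any set $I$ and repeatedly add a player of largest marginal value. Every set obtained maximizes $\Gamma$ among the supersets of $I$ of the same size.
- **(G3)** The maximizers of $\Gamma$ among the sets of a given size are the bases of a matroid.

The gross substitutes of height at most one are exactly the matroid rank functions.

*Definition 1: A flag matroid of length $L$ is a sequence of matroids $M_1,\dots,M_L$ on $\mathcal N$ whose rank functions satisfy*

$$r_j(\mathcal C\cup\{n\})-r_j(\mathcal C)\le r_{j+1}(\mathcal C\cup\{n\})-r_{j+1}(\mathcal C)\tag{1}$$

*for all $j<L$, $\mathcal C$ and $n$. A flag is a sequence $B_1\subseteq\dots\subseteq B_L$ in which each $B_j$ is a basis of $M_j$.*

**Assignment preferences.** Suppose each task has a class $j\in\{1,2,3\}$ and value $4-j$, and each player can do some of the tasks. Let $\Gamma(\mathcal C)$ be the largest value of a matching between $\mathcal C$ and the tasks. This function is gross substitutes [5] and has height at most three.

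Let $r_j(\mathcal C)$ be the largest size of a matching between $\mathcal C$ and the tasks of class at most $j$. The sets of tasks that $\mathcal C$ can staff form a matroid, so the greedy algorithm gives $\Gamma=r_1+r_2+r_3$.

Form the player-by-task matrix with a separate indeterminate for each feasible pair and zeros elsewhere. Then $r_j(\mathcal C)$ is the rank of the rows $\mathcal C$ on the columns of class at most $j$. Deleting columns preserves linear dependencies among rows, so (1) holds. We call the result the *assignment flag matroid*.

### C. Problem Formulation

*Problem 1: Determine the preferences $\Gamma$ and sensitivities $\alpha$ for which $\phi_n^\alpha(V)$ can be estimated within $\epsilon\max_{\boldsymbol\sigma}|\Delta(\boldsymbol\sigma,n)|$, with probability at least $3/4$, in time polynomial in the input size and $1/\epsilon$.*

Our algorithms access $\Gamma$ and $V$ by evaluation, and our hard instances are explicit. By Hoeffding's inequality, it suffices for Problem 1 to *sample efficiently* from $\mu_\alpha$. This means sampling within total variation distance $\epsilon$ in time polynomial in the input size and $1/\epsilon$.

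We import two results. An instance of three-dimensional matching consists of disjoint sets $T_1,T_2,T_3$ of size $q$ and a set of triples $Q\subseteq T_1\times T_2\times T_3$. A *packing* is a set of pairwise disjoint triples, and $\nu$ denotes the largest size of a packing.

*Fact 1 [11]: There are constants $b$ and $\gamma>0$ such that, for instances with $|Q|\le bq$, it is NP-hard to distinguish $\nu=q$ from $\nu\le(1-\gamma)q$.*

*Fact 2 [9]: There is a fully polynomial randomized approximation scheme (FPRAS) for the number of common bases of two matroids of equal rank given by independence oracles.*

Fact 2 comes from a recent preprint, and we use it as a black box. Section III does not depend on it.

## III. Hardness at Height Three

We first build an assignment flag matroid in which almost every flag contains a nearly maximum packing. We then show that this persists at finite sensitivity. Finally, we derive a bottleneck for local chains.

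### A. Embedding Packings in Flags

Fix $b$ and $\varepsilon>0$. Put $\kappa=2b+18$, and choose an integer $\theta$ with $\theta^\varepsilon\ge2^{\kappa+1}$. Given an instance with $|Q|\le bq$, make each $t\in T_j$ a *main task* of class $j$, and set

$$(m_{t,1},m_{t,2},m_{t,3},m_{t,4})=\begin{cases}(\theta^2,\,1,\,\theta^3,\,\theta^6),&t\in T_1,\\ (1,\,1,\,1,\,\theta^3),&t\in T_2,\\ (1,\,1,\,1,\,\theta),&t\in T_3.\end{cases}\tag{2}$$

There are three kinds of players.

- **Triples.** Each triple in $Q$ is a player who can do its three elements.
- **Teams.** Each main task $t$ has a team $H_t$ of $1+\sum_{j=1}^4m_{t,j}$ players. The team has $m_{t,j}$ private tasks of class $j$ for $j=1,2,3$. Each member can do $t$ and all of these private tasks.
- **Probes.** There are $q$ further players. Each can do only its own private task, which has class 2.

We have $q\le N\le\rho q$ for a constant $\rho=\rho(b,\varepsilon)$. The teams and probes alone can staff all tasks at once. Hence the rank $k_j$ of $M_j$ is the number of tasks of class at most $j$.

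The teams matter because their members are interchangeable. To illustrate, suppose a team supplies 101 players to $B_1$ and one to $B_2\setminus B_1$. If it leaves its main task to a triple in $B_1$, these numbers become 100 and 2. The number of ways to choose the members then grows by the factor $101/2$. The sizes in (2) use this effect to reward triples in $B_1$ and penalize triples in $B_3$. They also make it unlikely that a triple in $B_j$ works outside class $j$.

*Definition 2: A flag is good if there is a packing $X'\subseteq B_1\cap Q$ with $|X'|\ge\nu-\varepsilon q$ and $|(B_3\cap Q)\setminus X'|\le\varepsilon q$.*

*Lemma 1: There is a number $A$, computable in polynomial time, such that $F_0=2^{-12q}A\theta^\nu$ is at least $2^{-12q}$ and has the following properties.*

1. *For every maximum packing $X$, at least $F_0$ flags satisfy $B_1\cap Q=B_3\cap Q=X$.*
2. *There are at most $2^{\kappa q}F_0$ flags.*
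3. *At most $2^{-q}F_0$ flags are not good.*

*Theorem 1: There is a constant $c>0$ such that it is NP-hard to approximate the number of flags of an assignment flag matroid of length three on $N$ players within a factor $2^{cN}$.*

Theorem 1 shows that approximate counting does not extend from matroids to flag matroids, unless NP $=$ RP. Condition (1) makes a flag easy to find, but a random flag can encode the solution of an NP-hard problem.

### B. From Infinite to Finite Sensitivity

At finite $\alpha$, the prefixes of an ordering need not be bases. A *chain* is any sequence $\mathbf C=(C_1,C_2,C_3)$ of nested sets with $|C_j|=k_j$. An ordering determines the chain $C_j=\boldsymbol\sigma[k_j]$, and every chain arises from the same number of orderings.

The *weight* of a chain is the average of $e^{\alpha(\Upsilon(\boldsymbol\sigma)-\max\Upsilon)}$ over its orderings, with the limit taken at $\alpha=\infty$. The probability of a chain is proportional to its weight. Given $\eta>0$, call a chain *typical* if some good flag satisfies $|B_j\triangle C_j|\le2\eta q$ for $j=1,2,3$.

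*Lemma 2: For every sufficiently small $\eta>0$ there is a constant $\beta=\beta(b,\varepsilon,\eta)$ with the following property. For all $\alpha\in[\beta/N,\infty]$, every flag has weight one, and the chains that are not typical have total weight at most $2^{1-q/2}F_0$.*

A probe usually arrives between $C_1$ and $C_2$, so the number of triples before it is close to $\nu$. A voting game can read this number.

*Theorem 2: For every $\delta\in(0,1/2)$ there is a constant $\beta$ such that the following problem is NP-hard. Given an assignment preference with task values in $\{1,2,3\}$, a weighted voting game $V$ with values in $\{0,1\}$, and a player $z$, distinguish between*

- *$\phi_z^\alpha(V)\ge1-\delta$ for all $\alpha\in[\beta/N,\infty]$, and*
- *$\phi_z^\alpha(V)\le\delta$ for all $\alpha\in[\beta/N,\infty]$.*

The constant answer $1/2$ has error at most $1/2$, and Theorem 2 rules out any fixed improvement. The same instances work for the whole range of $\alpha$. Thus an order-$1/N$ sensitivity is already enough for hardness.

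### C. A Bottleneck for Local Chains

The *polytope* of a flag matroid is the convex hull of the vectors $\sum_j\mathbf 1_{B_j}$ over its flags. Its vertices correspond to the flags, and adjacent flags differ by exchanging two players [8]. Its *edge expansion* is the minimum, over all cuts of its graph, of the number of cut edges divided by the size of the smaller side.

*Theorem 3: There are constants $c,\beta>0$ and, for infinitely many $N$, an assignment preference with task values in $\{1,2,3\}$ such that:*

1. *For every $\alpha\in[\beta/N,\infty]$, every Markov chain that has stationary distribution $\mu_\alpha$ and moves at most $cN$ players per step has mixing time at least $2^{cN}$. If it is reversible, its spectral gap is at most $2^{-cN}$.*
2. *The polytope of the assignment flag matroid has edge expansion at most $2^{-cN}$.*

Part 1 applies to the swap walk of [2, Algorithms 4 and 6]. Part 2 contrasts with matroid base polytopes, whose edge expansion is always at least one [7].

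## IV. Sampling Algorithms

We first treat height two at infinite sensitivity. We then treat matroid rank functions at all sensitivities. Both algorithms use Fact 2.

### A. Height Two at Infinite Sensitivity

*Theorem 4: The number of flags of a flag matroid of length at most two, given by independence oracles, has an FPRAS. For gross substitutes of height at most two, $\mu_\infty$ can be sampled efficiently.*

Theorem 4 is a short consequence of Fact 2. Its role is to show that Theorems 1 and 2 are sharp. Since a flag matroid can be lengthened by repeating its last matroid, we obtain a dichotomy.

*Corollary 1: Assume NP $\ne$ RP and fix $L\ge1$. Counting the flags of flag matroids of length $L$ has an FPRAS if and only if $L\le2$. At $\alpha=\infty$, Problem 1 is solvable for all gross substitutes of height at most $L$ if and only if $L\le2$.*

### B. Matroid Preferences at Every Sensitivity

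Let $r$ be a matroid rank function and $R=r(\mathcal N)$. We allow $\Gamma(\mathcal C)=g(r(\mathcal C))$, where $g:\{0,\dots,R\}\to\mathbb Z_{\ge0}$ is nondecreasing and concave with $g(0)=0$.

At finite $\alpha$, all $N$ prefixes affect the weight, so there is no evident pair of matroids to intersect. We first replace positions by arrival times, which removes the constraint that each position holds one player. We then use the next lemma, which compresses any number of rank rewards along nested sets into two matroids.

*Lemma 3: Let $\hat r$ be the rank function of a matroid on $E$, and let $E_1\subseteq\dots\subseteq E_d\subseteq E$. Given integers $0\le a_i\le|E|$ and positive numbers $\lambda_i$ and $z_p$, define*

$$W(X)=\prod_{p\in X}z_p\cdot\exp\Big(\sum_{i=1}^d\lambda_i\min\{\hat r(X\cap E_i),a_i\}\Big),\qquad X\subseteq E.$$

*One can estimate $\sum_XW(X)$ within relative error $\epsilon$ with probability $1-\epsilon$, and sample proportionally to $W$ within total variation distance $\epsilon$. The time is polynomial in $|E|$, $d$, $1/\epsilon$, $\max_i(\lambda_i+1/\lambda_i)$ and $\max_p|\ln z_p|$.*

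**Arrival levels.** Put $h(j)=e^{-\alpha g(j)}$ and $h_*=h(R)$. The sequence $h$ is convex and nonincreasing, so there are coefficients $\psi_a\ge0$ with

$$h(j)=h_*+\sum_{a=1}^R\psi_a(a-j)^+,\qquad 0\le j\le R.\tag{3}$$

For a small $\eta>0$, let $t_l=(1+\eta)^l-1$ and $v_l=t_l-t_{l-1}$. Let $J$ be the least index with $t_J\ge1/(\eta h_*)$, and put $\lambda_{l,a}=v_{l+1}\psi_a$.

For a horizon $u\in\{1,\dots,J-1\}$ and levels $\boldsymbol\ell\in\{1,\dots,u\}^{\mathcal N}$, let $S_l=\{n:\ell_n\le l\}$ and

$$P(u,\boldsymbol\ell)=v_{u+1}e^{-t_1-h_*(t_{u+1}-t_1)}\prod_{n}v_{\ell_n}\cdot\exp\Big(-\sum_{l=1}^{u-1}\sum_{a=1}^R\lambda_{l,a}\big(a-r(S_l)\big)^+\Big).\tag{4}$$

---

**Algorithm 1** Sampling for Matroid Preferences

**Require:** Rank function $r$, function $g$, sensitivity $\alpha$, accuracy $\eta$.
**Ensure:** An ordering $\boldsymbol\sigma$.

1. Set $\alpha\leftarrow\min\{\alpha,\ln(N!/\eta)\}$ and compute the parameters of (4).
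2. Move each $\lambda_{l,a}$ to the nearest point of $[\eta/(JN^2),\ \ln(t_J^{N+1}/\eta)]$.
3. For each $u$, estimate $\sum_{\boldsymbol\ell}P(u,\boldsymbol\ell)$ using Lemma 3.
4. Draw $u$ proportionally to these estimates.
5. Draw $\boldsymbol\ell$ proportionally to $P(u,\cdot)$ using Lemma 3.
6. Sort the players by level, breaking ties uniformly at random.

---

*Theorem 5: Let $\Gamma=g\circ r$ be as above, and let $\alpha\ge0$ be rational or infinite. Algorithm 1 outputs an ordering within total variation distance $O(N\eta)$ of $\mu_\alpha$. Its running time is polynomial in $N$, $g(R)$, $1/\eta$ and the bit length of $\alpha$.*

Taking $g(j)=j$ solves Problem 1 for all gross substitutes of height one, for every payoff function and every sensitivity. The running time is bounded in advance, so no convergence diagnostic is needed.

## V. Applications

### A. ISP Settlement

Suppose each ISP owns one link, and the preference of a coalition is the size of a spanning forest of its links. Alternatively, suppose each ISP has a business type, and the preference is the number of distinct types in the coalition. Both are matroid rank functions. Theorem 5 therefore gives a polynomial-time revenue division for any topology and any number of types, however strong the preferences are.

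### B. Crowdsourcing

For assignment preferences, the task values decide the complexity. With equal values, the rewards can be approximated at every sensitivity. With values in $\{1,2\}$, they can be approximated at $\alpha=\infty$. With values in $\{1,2,3\}$, the problem is NP-hard.

Reassignment of workers is essential to this hardness. If the $k$-th arriving worker had to take and keep the $k$-th task, the admissible orderings would be perfect matchings, which can be sampled efficiently [12].

### C. Gaussian Elimination

The same hardness appears in linear algebra.

*Corollary 2: Unless NP $=$ RP, there is no FPRAS for the number of row orderings of a nonsingular integer matrix under which all leading principal minors are nonzero.*

These are the orderings for which Gaussian elimination runs without row exchanges.

## VI. Related Work

**Non-uniform arrival orders.** Weber [13] developed the theory of random-order values, and the distribution $\mu_\alpha$ is due to Xie and Lui [2]. Lee et al. [14], [15] study priority-aware values and estimate them by adjacent swaps. Leake, Lindberg and Oveis Gharan [16] prove rapid mixing for distributions on maximal chains that satisfy a local spectral condition. Their examples include linear extensions with order-reversing additive weights. Theorem 3 shows that no such mixing theorem can cover all gross substitutes.

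**Counting in matroids.** The sampling of single coalitions follows from the work of Brändén and Huh [6] and Anari et al. [7]. Fact 2 extends approximate counting to two matroids. The closest work on orderings is by Ando and Yokoi [17]. They find a closest feasible ranking under flag matroid constraints greedily. They also observe that without condition (1), feasibility is NP-hard for three matroids. Theorem 1 shows that for counting, the hardness remains when (1) holds. Exponentially small expansion was known for certain half-integral polytopes [18]. Theorem 3 obtains it for flag matroid polytopes.

**Techniques.** Using multiplicities to make optimal solutions dominate a count goes back to Jerrum, Valiant and Vazirani [19], as does the passage from counting to sampling. The path gadget for weights in Appendix G follows Valiant's treatment of the permanent [20]. The matroid construction there is Edmonds' [21]. Writing a sum over orderings as an integral over arrival times is a classical device, used for example for the Hepp bound [22].

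## VII. Conclusion

Gross substitutes do not make the preference aware Shapley value tractable. Height three is NP-hard for all $\alpha\ge\beta/N$, because counting flags of length three is hard. With the common-bases scheme of [9], height two is tractable at infinite sensitivity and height one is tractable at every sensitivity.

Two limitations remain. We do not settle height two at finite sensitivity. Also, Algorithm 1 establishes polynomial time, but its reduction is too large to be practical.

## Appendix

### A. Proof of Lemma 1

**Patterns.** Consider a flag and a main task $t$ of class $c$. Only $H_t$ can do the private tasks of $t$, so

$$|B_j\cap H_t|=m_{t,1}+\dots+m_{t,j}+\xi_{t,j},\qquad j=1,2,3,$$

where $\xi_{t,j}\in\{0,1\}$ indicates that the team staffs $t$ in $B_j$. For $j<c$ we have $\xi_{t,j}=0$. Put $\xi_{t,0}=0$ and $\xi_{t,4}=1$.

Let $X_j=B_j\cap Q$, and let $U_j$ be the set of main tasks of class at most $j$ with $\xi_{t,j}=0$. Then $X_1\subseteq X_2\subseteq X_3$, and $X_j$ has a perfect matching to $U_j$. Call any family $(X_j,U_j)_{j\le3}$ with these properties, and with $U_j\subseteq T_1\cup\dots\cup T_j$, a *pattern*. There are at most $4^{|Q|}2^{6q}\le2^{(2b+6)q}$ patterns.

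All probes lie in $B_2\setminus B_1$. Any nested choice of team members with the prescribed sizes completes a pattern to a flag. The number of flags with a given pattern is therefore

$$\prod_t\frac{|H_t|!}{\prod_{j=1}^4(m_{t,j}+\xi_{t,j}-\xi_{t,j-1})!}.$$

For $m\ge1$ and $i\in\{-1,0,1\}$, the ratio $m!/(m+i)!$ lies between $m^{-i}/2$ and $m^{-i}$. Moreover,

$$\prod_{j=1}^4m_{t,j}^{\,\xi_{t,j-1}-\xi_{t,j}}=\frac1{m_{t,c}}\prod_{j:\,t\in U_j}\frac{m_{t,j}}{m_{t,j+1}}.$$

Let $A$ be the product of $|H_t|!/(m_{t,c}\prod_jm_{t,j}!)$ over the $3q$ main tasks. By (2), the number of flags with a given pattern lies in

$$[\,2^{-12q}A\theta^s,\ A\theta^s\,],\qquad s=2|U_1|-|U_3\cap T_3|-3D,\tag{5}$$

where $D=|U_2\setminus T_2|+|U_3\setminus T_3|$. Call $s$ the *score* of the pattern.

**Scores and packings.** Fix perfect matchings from $X_j$ to $U_j$. Delete from $X_1$ every triple that is matched outside $T_j$ in the $j$-th matching for some $j\in\{2,3\}$. At most $D$ triples are deleted. The remaining set $X'$ has distinct elements in each $T_j$, so it is a packing. Since $|U_1|=|X_1|$ and $|U_3\cap T_3|\ge|X_3|-D$,

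$$s\le2(|X_1|-D)-|X_3|\le2|X'|-|X_3|=|X'|-|X_3\setminus X'|.$$

Hence $s\le\nu$, and every flag with $s\ge\nu-\varepsilon q$ is good.

For a maximum packing $X$, take $X_j=X$ and let $U_j$ consist of the elements of $T_j$ covered by $X$. This pattern has score $\nu$. By (5), Part 1 holds, and $A\theta^\nu\ge1$ because the pattern has at least one flag. Summing (5) over all patterns gives Part 2. The flags that are not good number at most $2^{\kappa q}\theta^{-\varepsilon q}F_0\le2^{-q}F_0$. ∎

### B. Proof of Theorem 1

Use Fact 1 and take $\varepsilon=\gamma$. The number $G=2^{-12q}A\theta^q$ is computable in polynomial time. If $\nu=q$, there are at least $G$ flags. If $\nu\le(1-\gamma)q$, there are at most $2^{\kappa q}\theta^{-\gamma q}G\le2^{-q}G$. An approximation within $2^{N/(3\rho)}\le2^{q/3}$ separates the two cases. ∎

### C. Proof of Lemma 2

Define the deficit of an ordering as

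$$\sum_{k=1}^N\sum_{j=1}^3\big(\min\{k,k_j\}-r_j(\boldsymbol\sigma[k])\big).$$

Every term is nonnegative. All terms vanish exactly when the chain of $\boldsymbol\sigma$ is a flag, because subsets of a basis are independent and supersets have full rank. Flags exist, so the deficit equals $\max\Upsilon-\Upsilon(\boldsymbol\sigma)$. In particular, every flag has weight one.

For a chain, put $u_j=k_j-r_j(C_j)$ and $u=\max_ju_j$. For $0\le i<u_j$, the term with indices $k=k_j-i$ and $j$ is at least $u_j-i$. The weight of the chain is thus at most $e^{-\alpha u^2/2}$. There are at most $4^N$ chains. Those with $u>\eta q$ have total weight at most

$$4^{\rho q}\exp\big(-\beta\eta^2q/(2\rho)\big).$$

For large $\beta$, this is at most $2^{-13q}\le2^{-q}F_0$.

Now let $u\le\eta q$. Scan the players in an ordering that yields the chain, and let $B_j$ consist of the players at which $r_j$ of the prefix increases. Then $B_j$ is a basis of $M_j$, and (1) gives $B_1\subseteq B_2\subseteq B_3$. Also $|B_j\cap C_j|=r_j(C_j)$, so $|B_j\triangle C_j|=2u_j\le2\eta q$. If the chain is not typical, this flag is not good.

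A chain divides the players into four consecutive blocks. Our chain and flag place at most $6\eta q$ players in different blocks. The number of chains this close to a given flag is at most

$$\sum_{i\le6\eta q}\binom Ni3^i\le\Big(\frac{e\rho}{2\eta}\Big)^{6\eta q}\le2^{q/2}$$

when $\eta$ is small. Each has weight at most one. By Lemma 1, the chains with $u\le\eta q$ that are not typical have total weight at most $2^{-q/2}F_0$. Adding the two bounds proves the lemma. ∎

### D. Proof of Theorem 2

Use Fact 1 with $\varepsilon=\gamma/4$. Choose $\eta<\min\{\gamma,\delta\}/8$ small enough for Lemma 2. By taking disjoint copies of the instance, we may assume $2^{1-q/2}\le\delta/2$.

Let $z$ be a probe. Set $V(\mathcal C)=1$ if $z\in\mathcal C$ and $|\mathcal C\cap Q|\ge(1-\gamma/2)q$, and $V(\mathcal C)=0$ otherwise. This is a weighted voting game: $z$ has weight $|Q|$, each triple has weight one, all others have weight zero, and the quota is $|Q|+\lceil(1-\gamma/2)q\rceil$. We have

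$$\phi_z^\alpha(V)=\mathbb P\big[\,|\mathcal S_z^{\boldsymbol\sigma}\cap Q|\ge(1-\gamma/2)q\,\big].$$

The chains have total weight at least $F_0$, so the random chain is typical with probability at least $1-2^{1-q/2}$. In a typical chain, at most $4\eta q$ of the $q$ probes lie outside $C_2\setminus C_1$. Both $\mu_\alpha$ and typicality are invariant under permutations of the probes. Hence, with probability at least $1-2^{1-q/2}-4\eta\ge1-\delta$, the chain is typical and $C_1\subseteq\mathcal S_z^{\boldsymbol\sigma}\subseteq C_2$.

A good flag satisfies $\nu-\varepsilon q\le|B_1\cap Q|\le|B_2\cap Q|\le\nu+\varepsilon q$. On the event above, therefore,

$$\big|\,|\mathcal S_z^{\boldsymbol\sigma}\cap Q|-\nu\,\big|\le(\varepsilon+2\eta)q<\gamma q/2.$$

So $\nu=q$ gives $\phi_z^\alpha(V)\ge1-\delta$, and $\nu\le(1-\gamma)q$ gives $\phi_z^\alpha(V)\le\delta$. ∎

### E. Proof of Theorem 3

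There are a constant $\chi>0$ and arbitrarily large cubic bipartite graphs, with sides $Q_0,Q_1$ of size $q$, in which every vertex set $Y$ has at least $\chi\min\{|Y|,2q-|Y|\}$ outgoing edges [23]. Split the edges into three perfect matchings $T_1,T_2,T_3$, and view each vertex as the triple of its edges. Packings are then independent sets. We have $b=2$ and $\nu=q$, and both $Q_0$ and $Q_1$ are maximum packings.

Take $\varepsilon$ with $\varepsilon(1+3/\chi)\le1/8$, and take $\eta\le1/16$ as in Lemma 2. For a chain or flag, let $\zeta$ be the fraction of $Q_0$ contained in its first set.

The packing $X'$ of a good flag leaves at most $3\varepsilon q$ edges uncovered. These are exactly the edges leaving $X'\triangle Q_0$, whose complement is $X'\triangle Q_1$. Thus $X'$ differs from $Q_0$ or from $Q_1$ in at most $3\varepsilon q/\chi$ vertices. It follows that $\zeta$ is within $1/8$ of $\{0,1\}$ for good flags, and within $1/4$ for typical chains. By Lemma 1, each of the values $\zeta=0$ and $\zeta=1$ is attained by at least $F_0$ flags.

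Let $\Omega'$ be the set of orderings with $\zeta\le1/2$. A step that moves at most $q/4$ players can leave $\Omega'$ only from an ordering whose chain is not typical. By Lemma 2, the stationary flow out of $\Omega'$ is at most

$$2^{1-q/2}\min\{\mu_\alpha(\Omega'),\,1-\mu_\alpha(\Omega')\}.$$

The bottleneck ratio $\Phi$ is therefore at most $2^{1-q/2}$. The mixing time is at least $1/(4\Phi)$, and a reversible chain has spectral gap at most $2\Phi$ [24].

In the polytope, every edge across the cut $\{\zeta\le1/2\}$ meets a flag that is not good, provided $q$ is large. Degrees are at most $N^2$, so the cut has at most $N^22^{-q}F_0$ edges. Each side has at least $F_0$ vertices. Since $q\ge N/\rho$, both parts follow. ∎

### F. Proof of Theorem 4

Let $M_1,M_2$ be matroids on $\mathcal N$ of ranks $k_1\le k_2$. Place $M_1$ on one copy of $\mathcal N$ and the dual of $M_2$ on another, and take their direct sum. As a second matroid, take the sets of size at most $k_1+N-k_2$ that contain at most one copy of each player. The common bases are the pairs $(B_1,\mathcal N\setminus B_2)$ in which $B_1\subseteq B_2$ are bases. Fact 2 counts them. Deletion and contraction make common bases self-reducible, so they can also be sampled [19]. Length one is the case $M_1=M_2$.

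Now let $\Gamma$ be gross substitutes of height at most two. By (G1), the marginal values along a greedy ordering are nonincreasing. Let $k_1$ of them equal 2, and let $k_2$ of them be positive. By (G2), the maximum of $\Gamma$ on sets of size $k$ is $\min\{k,k_1\}+\min\{k,k_2\}$. An ordering maximizes $\Upsilon$ exactly when every prefix attains this maximum.

It suffices that the prefixes of sizes $k_1$ and $k_2$ attain it. Indeed, the first $k_1$ marginal values must then equal 2. No player adds more than 1 to $\boldsymbol\sigma[k_1]$, so by (G1) all later marginal values are at most 1. The next $k_2-k_1$ must therefore equal 1. The remaining prefixes are optimal by monotonicity.

By (G3), the optimal sets of sizes $k_1$ and $k_2$ are the bases of two matroids, and (G2) provides their independence oracles. We sample a nested pair of bases and order each of the three resulting blocks uniformly. ∎

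### G. Proof of Lemma 3

**Adding weights to Fact 2.** We first show that common independent sets can be counted and sampled with positive rational element weights written in binary. By truncating both matroids and treating each size separately, it suffices to consider common bases. All bases have equal size, so we may scale the weights to integers.

For an element $p$ of weight $w$, take an acyclic directed multigraph with $O(1+\log w)$ arcs and exactly $w$ paths from its source to its sink. Replace $p$ by these arcs, together with a self-arc at each internal vertex.

- In the first matroid, the arcs leaving the source are parallel copies of $p$. The arcs leaving each internal vertex, including its self-arc, form a separate rank-one component.
- In the second matroid, the arcs entering the sink are parallel copies of $p$. The arcs entering each internal vertex, including its self-arc, form a separate rank-one component.

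A common basis uses one arc into and one arc out of each internal vertex. It therefore consists either of all the self-arcs, or of one source-to-sink path and the self-arcs off that path. This gives one extension when $p$ is absent and $w$ extensions when $p$ is present. Fact 2 now gives the weighted count, and self-reducibility gives sampling [19].

**The two matroids.** Add disjoint sets $Y_1,\dots,Y_d$ of $2K$ new elements each, and write $Y_{\le i}=Y_1\cup\dots\cup Y_i$. The sets $Z=A\cup Y_{\le i}$ with $A\subseteq E_i$ are closed under union and intersection. On this family, $f(Z)=\hat r(A)+Ki$ is nonnegative, integral and submodular. By Edmonds' theorem [21], the sets $I$ with $|I\cap Z|\le f(Z)$ for all such $Z$ are the independent sets of a matroid. This is our first matroid.

The second matroid is defined by the nested capacity constraints $|I\cap(E_i\cup Y_{\le i})|\le a_i+Ki$.

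For a set $I$, put

$$X=I\cap E,\qquad y_i=|I\cap Y_i|-K,\qquad s_i=|X\cap E_i|+y_1+\dots+y_i.$$

The maximum of $|X\cap A|-\hat r(A)$ over $A\subseteq E_i$ is attained at $A=X\cap E_i$. Hence independence in the first matroid means $s_i\le\hat r(X\cap E_i)$ for all $i$. Independence in the second means $s_i\le a_i$ for all $i$. Both conditions are easy to test, and together they say

$$s_i\le b_i(X):=\min\{\hat r(X\cap E_i),a_i\}\quad\text{for all }i.$$

**Summing out the new elements.** Give $I$ the weight

$$\prod_{p\in X}z_p\prod_ie^{\lambda_i(s_i+Ki)}.$$

This is a product of element weights, because $s_i+Ki=|I\cap(E_i\cup Y_{\le i})|$. For fixed $X$, the map $y\mapsto s$ is a bijection of $\mathbb Z^d$, and $\prod_i\binom{2K}{K+y_i}$ sets $I$ have a given $y$. The total weight of the common independent sets with $I\cap E=X$ is therefore

$$\binom{2K}{K}^{d}\prod_i\frac{e^{\lambda_iKi}}{1-e^{-\lambda_i}}\cdot W(X)\cdot\mathbb E\prod_i\omega(y_i),\qquad\omega(y)=\binom{2K}{K+y}\Big/\binom{2K}{K}.\tag{6}$$

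In the expectation, $s_i=b_i(X)-G_i$, where the $G_i$ are independent and $\mathbb P[G_i\ge k]=e^{-\lambda_ik}$ for integers $k\ge0$.

For $|y|\le K$ we have $\omega(y)=\prod_{j=1}^{|y|}\big(1-\frac{2j-1}{K+j}\big)$, and otherwise $\omega(y)=0$. In both cases $1-y^2/K\le\omega(y)\le1$. With $G_0=0$, we have $|y_i|\le2|E|+G_i+G_{i-1}$ and $\mathbb EG_i^2\le2/\lambda_i^2$. Thus $\mathbb Ey_i^2\le12(|E|^2+\lambda_{\min}^{-2})$.

Choose $K\ge120d(|E|^2+\lambda_{\min}^{-2})/\epsilon$. The expectation in (6) then lies in $[1-\epsilon/10,1]$ for every $X$, and the factor before $W(X)$ is known and independent of $X$. The element weights have polynomially bounded logarithms, so polynomially many bits approximate them to the required relative accuracy. Weighted counting and sampling of common independent sets now prove the lemma. ∎

### H. Proof of Theorem 5

The function $\Upsilon$ is integral. For $\alpha\ge\ln(N!/\eta)$, the distribution $\mu_\alpha$ is thus within $\eta$ of $\mu_\infty$. So Step 1 changes the target by at most $2\eta$. After this step, $J$ and $\ln t_J$ are polynomially bounded.

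**An exact continuous model.** Give the players arrival times $x_n$, and introduce a final time $T$ with $0<x_n<T$. Use the unnormalized density $e^{-I}$, where

$$I=\int_0^Th\big(r(\{n:x_n\le t\})\big)\,dt.$$

Fix the arrival order $\boldsymbol\sigma$. Let $h_k=h(r(\boldsymbol\sigma[k]))$, and let $\tau_0,\dots,\tau_N$ be the gaps between consecutive points of $0,x_{\sigma_1},\dots,x_{\sigma_N},T$. Then

$$I=\sum_{k=0}^Nh_k\tau_k=h_*T+\sum_{k=1}^N(h_{k-1}-h_k)\,x_{\sigma_k}.\tag{7}$$

Integrating over the gaps gives $\prod_k1/h_k=e^{\alpha\Upsilon(\boldsymbol\sigma)}$. Hence the arrival order has law exactly $\mu_\alpha$, and the total mass is at least one. Given $\boldsymbol\sigma$, the gaps are independent exponential variables with rates $h_k\in[h_*,1]$. In particular, $\mathbb EI=N+1$.

**Rounding.** Call $(t_{l-1},t_l]$ cell $l$. Rounding a time $t$ up to the end of its cell increases it by at most $\eta(t+1)$. We make three changes, each of which only removes mass.

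1. Discard the event $T>t_J$. Since $\mathbb ET\le(N+1)/h_*$, its probability is at most $(N+1)\eta$.
2. Discard the event that $T$ shares a cell with the last arrival. It implies $\tau_N\le\eta(x_{\sigma_N}+1)$. Since $\tau_N$ is independent of the arrival times and has rate $h_*$, its probability is at most $h_*\eta(N/h_*+1)\le(N+1)\eta$.
3. Replace $I$ by its value $\tilde I$ at the rounded times. Rounding preserves weak order, and the coefficients on the right of (7) are nonnegative and sum to one. So $I\le\tilde I\le I+\eta(I+1)$, and at most a fraction $(N+2)\eta$ of the mass is lost.

The total variation error is at most $(3N+4)\eta$. The new density is constant on each product of cells. By (3), the mass of the event that $T$ is in cell $u+1$ and each $x_n$ is in cell $\ell_n$ equals $P(u,\boldsymbol\ell)$. Given the cells, the order within each cell is uniform, as in Step 6.

**Adjusting the coefficients.** Raising the small $\lambda_{l,a}$ in Step 2 changes the exponent in (4) by at most $\eta$. Lowering the large ones to $\Lambda=\ln(t_J^{N+1}/\eta)$ affects only configurations whose new penalty is at least $\Lambda$. Their total new mass is at most $e^{-\Lambda}t_J^{N+1}=\eta$. Step 2 therefore adds an error of $O(\eta)$.

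**Reduction to Lemma 3.** The cases $u=1$ and $R=0$ are immediate, so fix $u\ge2$ and assume $R\ge1$. Let $E=\mathcal N\times\{1,\dots,u-1\}$, and let $\hat r$ treat each $(n,l)$ as a parallel copy of $n$. Put $z_{(n,l)}=v_l/(t_u-t_l)$. For $X\subseteq E$, let $\ell_n$ be the least $l$ with $(n,l)\in X$, or $u$ if there is none.

Since $1+z_{(n,k)}=(t_u-t_{k-1})/(t_u-t_k)$, the sets of copies of $n$ with $\ell_n=l<u$ have total weight

$$z_{(n,l)}\prod_{l<k<u}(1+z_{(n,k)})=v_l/v_u.$$

For $l=u$ the total weight is $1=v_u/v_u$.

Order the pairs $(l,a)$ lexicographically. To the pair $(l,a)$ associate the set $\mathcal N\times\{1,\dots,l\}$, the cap $a$ and the coefficient $\lambda_{l,a}$. These sets are nested, and the part of $X$ in the set for $(l,a)$ has rank $r(S_l)$. Also $(a-j)^+=a-\min\{j,a\}$. Summing $W(X)$ over the sets $X$ with given levels thus yields $P(u,\boldsymbol\ell)$ times a known factor that depends only on $u$.

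All parameters of Lemma 3 are polynomially bounded, and so are the logarithms of the known factors, since $h_*t_J=O(1/\eta)$. Applying the lemma with accuracy $\eta/J$ implements Steps 3–5 with total error $O(\eta)$. ∎

### I. Proof of Corollary 2

Take the matrix of indeterminates for an instance of Theorem 1, with its columns sorted by class. Append a fourth block of $N-k_3$ columns filled with new indeterminates, and put $k_0=0$ and $k_4=N$. The resulting square matrix is nonsingular. Multiply the $j$-th column block on the right by a square matrix $\mathbf G_j$ of further indeterminates.

For a row ordering, the leading minors of orders $k_1,k_2,k_3$ are all nonzero exactly when its chain is a flag. In that case, consider a leading minor of order between $k_{j-1}$ and $k_j$. It equals the minor of order $k_{j-1}$ times a leading minor of $\mathbf S\mathbf G_j$, where the Schur complement $\mathbf S$ is nonsingular and does not involve $\mathbf G_j$. Substituting $\mathbf G_j=\mathbf S^{-1}$ shows that this minor is not identically zero.

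The number of valid row orderings is thus the number of flags times $\prod_j(k_j-k_{j-1})!$. Up to sign, at most $2^N$ minors are involved, each of degree at most $2N$. By the Schwartz–Zippel lemma, substituting independent uniform integers from $\{1,\dots,4^N\}$ keeps all the nonzero ones nonzero with probability at least $1-2N2^{-N}$. An FPRAS would therefore solve the NP-hard problem of Theorem 1 with bounded error, which implies NP $=$ RP. ∎
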